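# Short Proofs for the Tapia Indicators, with a Correction on the Structure of the Solution Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A 1991 report of El-Bakry, Tapia and Zhang (revised 1993) has two central results. The first says that the relative interior of the solution set of a maximally monotone complementarity problem is the set of solutions of maximal support. We show that this is false as stated, already in one variable. We prove that one inclusion always holds and give a necessary and sufficient condition for equality. The condition holds when the graph of the operator is affine, and hence in linear programming. The second result gives the 0-1 limits of the Tapia indicators in a feasible primal-dual method for linear programming. It assumes that the gap and the centering parameter tend to zero, the fraction-to-the-boundary parameter tends to one, and the iterates stay in a wide neighborhood of the central path. We prove this result at full strength from one orthogonality relation.

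**Key words.** Interior-point methods, Tapia indicator, Strict complementarity, Monotone complementarity problem

**AMS subject classifications.** 65K, 90C

## 1. Introduction

This paper revisits the theory given by El-Bakry, Tapia and Zhang [2] for identifying zero variables in the linear program

$$
\text{minimize } c^Tx \quad\text{subject to}\quad Ax=b,\quad x\ge 0, \tag{1.1}
$$

where $A\in\mathbf R^{m\times n}$ has rank $m$. Consider the affine set

$$
G_{LP}=\{(x,y): Ax=b,\ A^T\lambda+y=c \text{ for some }\lambda\in\mathbf R^m\}.
$$

A point of $G_{LP}$ is *strictly feasible* if $(x,y)>0$. It is a *solution* if $(x,y)\ge0$ and $x^Ty=0$, and a solution with $x+y>0$ is *strictly complementary*. The null space of $A$ is orthogonal to the range of $A^T$, so

$$
(x-x')^T(y-y')=0\qquad\text{for all } (x,y),\,(x',y')\in G_{LP}. \tag{1.2}
$$

The method considered in [2] goes back to Kojima, Mizuno and Yoshise [7]. We write $X=\operatorname{diag}(x)$, $Y=\operatorname{diag}(y)$ and $e=(1,\dots,1)^T$.

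**Algorithm 1.** *Start from a strictly feasible $(x^0,y^0)$. For $k=0,1,\dots$:*

1. *Select $\sigma^k\in(0,1)$ and solve $A\Delta x^k=0$, $A^T\Delta\lambda^k+\Delta y^k=0$ and*
$$
Y^k\Delta x^k+X^k\Delta y^k=\sigma^k\frac{(x^k)^Ty^k}{n}\,e-X^kY^ke. \tag{1.3}
$$
2. *Select $\tau^k\in(0,1)$ and put $\alpha^k=\min(1,\tau^k\hat\alpha^k)$, where*
$$
\hat\alpha^k=-1\big/\min\big((X^k)^{-1}\Delta x^k,\ (Y^k)^{-1}\Delta y^k\big).
$$
3. *Put $(x^{k+1},y^{k+1})=(x^k,y^k)+\alpha^k(\Delta x^k,\Delta y^k)$.*

Every iterate is strictly feasible.

The statement that [2] calls its main result is its Theorem 2.2, on the solution set of a monotone complementarity problem. (Statement numbers refer to the 1993 report, which is the version we examined.) **That theorem is false in its stated generality, so it cannot be proved at full strength.** We give a counterexample and determine exactly when its conclusion holds. The linear programming case, which is all that [2] uses, is unaffected. That case is classical; see Goldman and Tucker [3] and Jansen and Tijs [6]. We also reprove two known facts: convexity of the solution set, due to Güler [4], and invariance of the maximal support, observed by Güler and Ye [5].

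The principal algorithmic result of [2] is its Proposition 6.2, on the indicators of Tapia [11]. Its proof rests on a theorem of Tapia, Zhang and Ye [12], which shows that $(\Delta x^k,\Delta y^k)\to0$ although the iterates are not assumed to converge. The difficulty lies in that theorem. The standard estimates of this kind treat the small and large components of the step separately. The large components are characterized by a weighted least-squares problem, whose solution is then bounded uniformly; see Ye, Güler, Tapia and Zhang [14] and Wright [13, Chapter 7].

Our proof needs no such estimate, no error bound, and no existence theorem for strictly complementary solutions. We apply (1.2) to the full Newton point and a limit point of the iterates, and the Pythagorean theorem then controls all components at once. The ingredients have precedents. Using (1.2) to show that limit points are strictly complementary is the idea of Güler and Ye [5]. Comparing the Newton point with a nearby solution is a device that we recall from the superlinear convergence literature, for example Potra and Sheng [8]. Allamigeon et al. [1, Section 5.2] use orthogonality in a related comparison of the affine scaling step with a trust-region step. Our contribution is to show that these two uses of (1.2) suffice.

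Section 2 treats the solution set and Section 3 the indicators. Section 4 obtains a rate from the same argument, and Section 5 contains concluding remarks.

## 2. Structure of the Solution Set

A multivalued operator $T$ on $\mathbf R^n$ with graph $G(T)$ is *monotone* if $(x-x')^T(y-y')\ge0$ for all $(x,y),(x',y')\in G(T)$. It is *maximally monotone* if, in addition, no point can be added to its graph without destroying this property. The solution set of the associated complementarity problem is

$$
\mathcal T=\{(x,y)\in G(T): (x,y)\ge0,\ x^Ty=0\}.
$$

For $z\in\mathbf R^{2n}_+$ let $\operatorname{supp}z=\{j:z_j>0\}$. A solution is *maximal* if its support is not properly contained in that of another solution. We denote the set of maximal solutions by $\mathcal M$, the relative interior by $\operatorname{ri}$, and the affine hull by $\operatorname{aff}$.

Theorem 2.2 of [2] asserts that $\operatorname{ri}\mathcal T=\mathcal M$ whenever $T$ is maximally monotone and $\mathcal T\ne\emptyset$.

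**Example 2.1.** Let $n=1$ and

$$
T(x)=\min(x-1,0)+\max(x-2,0).
$$

This function is continuous and nondecreasing on $\mathbf R$, hence maximally monotone. The condition $T(x)\ge0$ forces $x\ge1$, and then $xT(x)=0$ forces $x\le 2$. Thus $\mathcal T=[1,2]\times\{0\}$. All solutions have the same support, so

$$
\mathcal M=[1,2]\times\{0\}\ \ne\ (1,2)\times\{0\}=\operatorname{ri}\mathcal T .
$$

In this example the graph contains the positive point $(3,1)$, and every solution is strictly complementary. Any $C^\infty$ nondecreasing function with zero set $[1,2]$ serves equally well. The proof in [2] fails where it assumes that, at each relative boundary point, a coordinate that is positive on $\operatorname{ri}\mathcal T$ must vanish.

We begin the corrected theory with a description of $\mathcal T$.

**Proposition 2.2.** *Assume that $T$ is monotone and $\mathcal T\neq\emptyset$. If $G(T)$ is affine, then $\mathcal T$ is the intersection of an affine set with $\mathbf R^{2n}_+$. If $T$ is maximally monotone, then $\mathcal T$ is closed and convex.*

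*Proof.* For solutions $(x,y)$ and $(x',y')$, monotonicity gives $x^Ty'+(x')^Ty\le0$, so $x_iy_i'=0$ for every $i$. Hence for each $i$ at least one of the coordinates $x_i$, $y_i$ vanishes on all of $\mathcal T$. Let $E$ be the subspace obtained by setting to zero every coordinate that vanishes on all of $\mathcal T$. Then $x^Ty=0$ on $E$, and

$$
\mathcal T=G(T)\cap E\cap\mathbf R^{2n}_+ .
$$

This proves the first claim. If $T$ is maximally monotone, then $(x,y)\in G(T)$ exactly when $(x-u)^T(y-v)\ge0$ for all $(u,v)\in G(T)$. On $E$ these are the linear inequalities $v^Tx+u^Ty\le u^Tv$, which proves the second claim. □

We use the standard description of the relative interior [9, Theorem 6.4]. A point $z$ of a convex set $U$ lies in $\operatorname{ri}U$ if and only if for every $u\in U$ there is $\varepsilon>0$ with $z+\varepsilon(z-u)\in U$.

**Theorem 2.3.** *Assume that $\mathcal T\ne\emptyset$ and that $T$ is maximally monotone, or monotone with an affine graph. Then the support of a maximal solution contains that of every solution, and $\operatorname{ri}\mathcal T\subseteq\mathcal M$. Moreover, $\operatorname{ri}\mathcal T=\mathcal M$ if and only if*

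$$
\mathcal T=(\operatorname{aff}\mathcal T)\cap\mathbf R^{2n}_+ . \tag{2.1}
$$

*Condition (2.1) holds whenever $G(T)$ is affine.*

*Proof.* By Proposition 2.2, $\mathcal T$ is closed and convex, and (2.1) holds when the graph is affine.

The midpoint of $z,u\in\mathcal T$ has support $\operatorname{supp}z\cup\operatorname{supp}u$. Hence $z$ is maximal exactly when $\operatorname{supp}u\subseteq\operatorname{supp}z$ for all $u\in\mathcal T$. This inclusion is equivalent to $z+\varepsilon(z-u)\ge0$ for some $\varepsilon>0$. For $z\in\mathcal T$ we therefore have

$$
\begin{aligned}
z\in\mathcal M&\iff \forall u\in\mathcal T\ \ \exists\varepsilon>0:\ \ z+\varepsilon(z-u)\in\mathbf R^{2n}_+,\\
z\in\operatorname{ri}\mathcal T&\iff \forall u\in\mathcal T\ \ \exists\varepsilon>0:\ \ z+\varepsilon(z-u)\in\mathcal T.
\end{aligned}
$$

The second condition implies the first, and under (2.1) they are the same condition.

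Conversely, suppose that $\operatorname{ri}\mathcal T=\mathcal M$. Take $z\in\mathcal M$ and $u\in(\operatorname{aff}\mathcal T)\cap\mathbf R^{2n}_+$. Let $t$ be the largest number in $[0,1]$ for which $z_t=(1-t)z+tu$ lies in $\mathcal T$. If $t<1$, then $\operatorname{supp}z_t\supseteq\operatorname{supp}z$, so $z_t\in\mathcal M=\operatorname{ri}\mathcal T$. Then $t$ can be increased, a contradiction. Hence $u\in\mathcal T$. □

By (1.2), $G_{LP}$ is an affine monotone graph, and from now on $\mathcal T$ denotes its solution set. No solution has more than $n$ positive components, so strictly complementary solutions are maximal. The Goldman–Tucker theorem [3] states that a solvable linear program has such a solution. Since all maximal solutions have the same support, we recover [2, Corollary 2.3].

**Corollary 2.4.** *If (1.1) has an optimal solution, then $\operatorname{ri}\mathcal T$ is the set of strictly complementary solutions.*

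## 3. The Tapia Indicators

Define

$$
\mathcal Z^*=\{i: x_i=0 \text{ for all }(x,y)\in\mathcal T\},\qquad
\chi_i=\begin{cases}0,& i\in\mathcal Z^*,\\ 1,& i\notin\mathcal Z^*.\end{cases}
$$

By Theorem 2.3, $\mathcal Z^*$ is the set of zero variables of $x$ at any maximal solution $(x,y)$. This covers every strictly complementary solution. It also covers every point of $\operatorname{ri}\mathcal T$, so our definition agrees with that of [2].

The following lemma concerns a single step, and we drop the superscript $k$.

**Lemma 3.1.** *Let $(x,y)$ be strictly feasible, and assume that $w_i=x_iy_i/x^Ty\ge\gamma>0$ for all $i$. Let $(\Delta x,\Delta y)$ be the direction of Step 1 with parameter $\sigma$. For any $(\bar x,\bar y)\in G_{LP}$ put*

$$
p_i=\frac{x_i+\Delta x_i-\bar x_i}{x_i},\qquad
q_i=\frac{y_i+\Delta y_i-\bar y_i}{y_i},\qquad
r_i=1-\frac{\bar x_i}{x_i}-\frac{\bar y_i}{y_i}.
$$

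*Then*

$$
\sqrt\gamma\,\|(p,q)\|_2\le\|r\|_\infty+\frac{\sigma}{n\gamma}. \tag{3.1}
$$

*If $(\bar x,\bar y)$ is a solution, then also*

$$
\sum_i w_ir_i=0. \tag{3.2}
$$

*Proof.* Dividing row $i$ of (1.3) by $x_iy_i$ gives $p_i+q_i=r_i+\sigma/(nw_i)$. Applying (1.2) to $(x+\Delta x,y+\Delta y)$ and $(\bar x,\bar y)$ gives $\sum_iw_ip_iq_i=0$. Therefore

$$
\sum_i w_i(p_i^2+q_i^2)=\sum_i w_i\Big(r_i+\frac{\sigma}{nw_i}\Big)^2,
$$

and (3.1) follows from $w_i\ge\gamma$ and $\sum_iw_i=1$.

For a solution we have $\bar x_i\bar y_i=0$, so $x_iy_ir_i=(x_i-\bar x_i)(y_i-\bar y_i)$. Summing and using (1.2) gives (3.2). □

We can now prove [2, Proposition 6.2].

**Theorem 3.2.** *Let $\{(x^k,y^k)\}$ be produced by Algorithm 1, and suppose that*

1. *$(x^k)^Ty^k\to0$;*
2. *there is $\gamma>0$ such that $x_i^ky_i^k\ge\gamma\,(x^k)^Ty^k$ for all $i$ and $k$;*
3. *$\sigma^k\to0$ and $\tau^k\to1$.*

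*Then $\alpha^k\to1$, and for any choice of $\beta^k\in[\alpha^k,1]$ and every $i$,*

$$
\frac{x_i^k+\beta^k\Delta x_i^k}{x_i^k}\to\chi_i,\qquad
1-\frac{y_i^k+\beta^k\Delta y_i^k}{y_i^k}\to\chi_i. \tag{3.3}
$$

*Proof.* By (1.2),

$$
(y^0)^Tx^k+(x^0)^Ty^k=(x^0)^Ty^0+(x^k)^Ty^k,
$$

so the iterates are bounded. It therefore suffices to prove the stated limits along every subsequence on which $(x^k,y^k)$ converges. Fix such a subsequence. Its limit $(\bar x,\bar y)$ is a solution by Assumption 1, and we apply Lemma 3.1 with this point.

If $\bar x_i+\bar y_i>0$, then exactly one of $\bar x_i,\bar y_i$ is positive, and $r_i^k\to0$. If $\bar x_i=\bar y_i=0$, then $r_i^k=1$. An index of the second kind would give $\liminf\sum_iw_i^kr_i^k\ge\gamma$, contrary to (3.2). Hence $(\bar x,\bar y)$ is strictly complementary, and

$$
r^k\to0,\qquad \bar x_i/x_i^k\to\chi_i,\qquad \bar y_i/y_i^k\to1-\chi_i .
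$$

By (3.1), $p^k\to0$ and $q^k\to0$. This means that

$$
\Delta x_i^k/x_i^k\to\chi_i-1,\qquad \Delta y_i^k/y_i^k\to-\chi_i. \tag{3.4}
$$

The smallest of these limits is $-1$, so $\hat\alpha^k\to1$. Since $\tau^k\to1$, both $\alpha^k$ and $\beta^k$ tend to $1$, and (3.3) follows from (3.4). □

**Remarks.**

1. The proof does not use Corollary 2.4. It produces a strictly complementary solution along the way.
2. Convergence of the whole sequence is not needed, because each Newton point is compared with $(\bar x,\bar y)$ and never with a later iterate.
3. A step multiplies the gap by $1-\alpha^k(1-\sigma^k)$. The theorem therefore also yields Q-superlinear convergence of the gap under Assumptions 1–3, a result of Zhang and Tapia [15].

## 4. Rates of Convergence

Lemma 3.1 does not require $(\bar x,\bar y)\ge0$. This freedom gives a quantitative form of (3.4) by linear algebra alone. Estimates of this type are known; see [12, 14], and Sturm [10] for error bounds on Tapia-type indicators.

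**Proposition 4.1.** *Assume that (1.1) has an optimal solution, and fix $\gamma>0$. There is a constant $C=C(A,b,c,\gamma)$ with the following property. At every strictly feasible $(x,y)$ with $\min_ix_iy_i\ge\gamma\,x^Ty$, and for every $\sigma\in(0,1)$, the direction of Step 1 satisfies*

$$
\Big|\frac{\Delta x_i}{x_i}+1-\chi_i\Big|+\Big|\frac{\Delta y_i}{y_i}+\chi_i\Big|\le C\,(x^Ty+\sigma),\qquad i=1,\dots,n .
$$

*Proof.* Fix a strictly complementary solution $(x^*,y^*)$. Put $\delta=\gamma\min_i(x_i^*+y_i^*)>0$ and $g=x^Ty$. For this solution, (3.2) reads

$$
\sum_iw_i\Big(\frac{x_i^*}{x_i}+\frac{y_i^*}{y_i}\Big)=1,
$$

so $x\ge\gamma x^*$ and $y\ge\gamma y^*$. Thus $x_i\ge\delta$ and $y_i\le g/\delta$ for $i\notin\mathcal Z^*$, while $y_i\ge\delta$ and $x_i\le g/\delta$ for $i\in\mathcal Z^*$.

Consider the fixed system of linear equations

$$
(\bar x,\bar y)\in G_{LP},\qquad \bar x_i=0\ \ (i\in\mathcal Z^*),\qquad \bar y_i=0\ \ (i\notin\mathcal Z^*).
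$$

It is consistent, since $(x^*,y^*)$ solves it, and $(x,y)$ violates each equation by at most $g/\delta$. Applying the pseudoinverse to the residual gives a solution $(\bar x,\bar y)$ of the system within distance $C_1g$ of $(x,y)$, where $C_1$ is independent of $(x,y)$.

For each $i$, one of the numbers $\bar x_i/x_i-\chi_i$ and $\bar y_i/y_i-(1-\chi_i)$ is zero, and the other has absolute value at most $C_1g/\delta$. Their sum is $-r_i$, so $\|r\|_\infty\le C_1g/\delta$. The two quantities to be estimated are obtained by adding these numbers to $p_i$ and $q_i$, respectively. Hence (3.1) completes the proof. □

Under the assumptions of Theorem 3.2 the iterates are bounded, and the components that tend to zero are $O((x^k)^Ty^k)$. Proposition 4.1 then gives

$$
\|(\Delta x^k,\Delta y^k)\|=O\big((x^k)^Ty^k+\sigma^k\big),
$$

which is the step estimate that [2] takes from [12].

## 5. Concluding Remarks

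For a maximally monotone problem, points in the relative interior of the solution set have maximal support. The converse claimed in [2] holds exactly under condition (2.1), and in particular for linear programs. The theorem of [2] on the Tapia indicators holds as stated. It follows from the orthogonality relation (1.2) and passage to a convergent subsequence.
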